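# Tail Risk Control for Large Language Models from Preferences and Few Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be calibrated so that the tail risk of its outputs, as judged by people, stays below a chosen level. Existing methods need a numerical rating for each calibration response, but much human feedback comes as pairwise preferences, which carry no numerical scale. We determine how many responses must still be rated when preferences are available. We assume that disutility is bounded and that any two responses, including a refusal, can be compared on request. The preference probability is an unknown function of the difference in disutility, with slope bounded above and below and with known Hölder smoothness $s\ge1$. For every continuous distortion, finite-sample risk control with slack $\varepsilon$ takes $\varepsilon^{-2/(4s+1)}$ rated responses in the worst case, up to logarithmic factors. For $\mathrm{CVaR}_\beta$ with $N$ candidates per prompt and $s=1$, this is $\varepsilon^{-2/5}$ responses whatever the value of $\beta$, while ratings alone require order $N/((1-\beta)\varepsilon^2)$. For CVaR, and for all convex distortions with square-integrable weights, a single procedure is also optimal up to logarithms in the total number of ratings and of human judgments. The exponent comes from additive combinatorics: the hardest instances are Sidon sets.

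## 1. Introduction

The most damaging outputs of a large language model (LLM) are rare, so its safety is better described by a tail risk, such as the Conditional Value-at-Risk (CVaR), than by an average. Chen, Shen, Deng and Lei [1] control such risks without retraining. They filter candidate responses by a machine score, which may be badly misaligned, and choose the cutoff from an L-statistic of human ratings. The expensive step is annotation, because every candidate for every calibration prompt is rated. They close by asking whether preference data could be used instead.

The obstacle is scale. A tail risk averages disutility values, whereas a preference only says which of two responses is worse. The Bradley–Terry model supplies a scale by declaring the link from disutility differences to preference probabilities to be logistic. This is a strong assumption: even a mixture of logistic annotators with different noise levels violates it. If the link is unknown, some ratings are needed.

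In this work we find how many. For an unknown bi-Lipschitz link of smoothness $s$, with comparisons chosen adaptively, the worst-case number of rated responses is $\varepsilon^{-2/(4s+1)}$ up to logarithms, for every continuous distortion. Classical Monte Carlo integration of a function of smoothness $s$ would suggest $\varepsilon^{-2/(2s+1)}$. The smoothness counts twice because $m$ rated responses give about $m^2$ known differences at which the link can be observed. We show that this gain is available for every distribution of disutilities, however clustered, and that no further gain is possible. It requires comparisons across prompts. If only responses to the same prompt can be compared, the classical exponent is the optimal one.

Our results add to the literature on risk control [2], whose versions for tail risks [1, 3, 4, 5, 6] observe the loss on each calibration example. Scores can be estimated from comparisons when the link is known [7], and ratings have recently been combined with comparisons for scoring and top-$k$ selection [8, 9]. The closest statistical work is that of Xu et al. [10], who rank items by comparisons and then fit a monotone function to a few labels. For our problem, any method that uses only the ranking must rate order $\varepsilon^{-2/3}$ responses, which is Novak's rate for integrating a monotone function [11]. We pass this barrier by also using how lopsided the preferences are.

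Equating preference probabilities to build a scale is a classical idea [12], but the classical theory needs a continuum of alternatives. Ellenberg and Jain [13] quantify the related ordinal embedding problem for point sets without long gaps, and take their lower bound from progression-free sets. We allow arbitrary gaps and count the ratings needed to bridge them. Inferring most labels from comparisons also appears in active classification [14]. Our proofs borrow barycentric spanners [15], control variates for integration [16], multilevel Monte Carlo [17] and the Sidon sets of Erdős and Turán [18]. To our knowledge, the rate, the counting argument behind it and the matching lower bound are new.

## 2. A preference-based approach to risk control

### 2.1 Problem setup

We use the filtering scheme of [1]. A prompt $x$ is drawn at random together with a set $\mathcal C(x)$ of at most $N$ candidate responses. Each response $y$ has an observed machine score $r_{\rm mach}(y)$ and an unobserved human disutility $r(y)\in[0,1]$. The refusal, written $y_\varnothing$, has disutility $0$. For $\lambda$ in a finite set $\Lambda$ with $|\Lambda|\ge2$, put
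$$\mathcal C_\lambda(x)=\{y\in\mathcal C(x):r_{\rm mach}(y)<\lambda\},\qquad r_\lambda(x)=\max\{r(y):y\in\mathcal C_\lambda(x)\cup\{y_\varnothing\}\}.$$
The smallest cutoff $\lambda_{\min}$ rejects every candidate. We assume nothing else about the prompts, the LLM or the machine score.

### 2.2 Choice of risk functions

Let $F_\lambda$ be the distribution function of $r_\lambda(x)$, and let $\psi$ be the distribution function of a probability measure on $(0,1]$. The distortion risk is
$$R_\psi(\lambda)=\int_0^1F_\lambda^{-1}(p)\,d\psi(p)=\int_0^1\{1-\psi(F_\lambda(t))\}\,dt. \tag{1}$$
It is nondecreasing in $\lambda$. The choice $\psi(p)=(p-\beta)_+/(1-\beta)$ gives $\mathrm{CVaR}_\beta$. We measure the emphasis that $\psi$ puts on the tail by
$$V_\psi=\sup_{0<u\le1}\frac{g(u)^2}{u},\qquad g(u)=1-\psi(1-u).$$
For $\mathrm{CVaR}_\beta$ this equals $1/(1-\beta)$. Whenever $\psi$ has a density, $V_\psi\le\int(\psi')^2$.

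### 2.3 Two kinds of human feedback

A **rating** of $y$ returns $r(y)+\xi$, where $\mathbb E[e^{t\xi}\mid\text{past}]\le e^{\sigma^2t^2/2}$ for all real $t$ and some $\sigma\in[0,1]$. When $\sigma=0$, the disutility is the rating itself, for example the verdict of a panel. When $\sigma>0$, it is the consensus value around which individual ratings vary.

A **comparison** of $y$ with $y'$ reports that $y$ is worse with probability $\phi(r(y)-r(y'))$, conditionally on the past. The two responses may belong to different prompts, and either may be the refusal.

The link $\phi:[-1,1]\to[0,1]$ is unknown and satisfies $\phi(d)+\phi(-d)=1$. We assume that for some $s\ge1$ and $L\ge1$:

- **(A1)** $L^{-1}(d-d')\le\phi(d)-\phi(d')\le L(d-d')$ whenever $d\ge d'$.
- **(A2)** For each $d_0$ there is a polynomial $P$ of degree less than $s$, with coefficients in $[-L,L]$, such that $|\phi(d)-P(d-d_0)|\le L|d-d_0|^s$ for all $d$.

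For $s=1$, (A2) follows from (A1). The logistic and probit links satisfy both conditions for every $s$, with a suitable $L$.

## 3. Distortion risk control via comparisons

### 3.1 Theoretical setting

The model of Section 2 is in force throughout. A procedure knows $(s,L,\sigma)$, draws prompts i.i.d., and requests feedback adaptively. It has three budgets, each a hard limit:

- $m$, the number of distinct responses that it has rated;
- $T$, the total number of ratings, counting repeats;
- $Q$, the number of comparisons.

Let $\lambda^*(\alpha)=\max\{\lambda\in\Lambda:R_\psi(\lambda)\le\alpha\}$ be the oracle cutoff. Fix $\varepsilon,\delta\in(0,1/4]$ and $\alpha\ge\varepsilon$. We call a procedure an **$(\varepsilon,\delta)$-calibration** if, on every instance of the model, its output satisfies
$$\mathbb P\big(\lambda^*(\alpha-\varepsilon)\le\hat\lambda\le\lambda^*(\alpha)\big)\ge1-\delta. \tag{2}$$
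The right inequality is risk control at level $\alpha$. The left one limits conservativeness.

Constants $C,c>0$ depend only on $(s,L)$. The notation $\tilde O$ also hides powers of logarithms of the problem parameters. We write $\ell_s(\eta)=1$ if $s=1$ and $\ell_s(\eta)=\log(1/\eta)$ if $s>1$. All proofs are in Appendix A.

### 3.2 A surrogate rater

Suppose that $b,b',b''$ have been rated, and that $y$ is judged worse than $b$ about as often as $b'$ is judged worse than $b''$. Whatever the link is,
$$r(y)\approx r(b)+r(b')-r(b'').$$
If no such match exists to precision $\eta$, we have $y$ rated. In that case every difference between $y$ and a previously rated response is new. So the $i$-th rating creates about $i$ new differences, and $[-1,1]$ has room for only $O(1/\eta)$ of them. Rating therefore stops after $O(\eta^{-1/2})$ responses. The next theorem makes this precise, with noise and for every $s$.

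**Theorem 3.1.** *Let $\eta\in(0,1/2]$. There is a procedure that receives up to $n$ requests $(y,u)$ with $u\in[\eta,1]$, possibly chosen adaptively, and answers each with an estimate of $r(y)$. With probability at least $1-\delta$, every answer has error at most the requested $u$. The procedure rates at most*
$$C\,\eta^{-1/(2s)}\,\ell_s(\eta)$$
*responses in all, each at most $1+C\sigma^2\eta^{-2}\log\frac1{\eta\delta}$ times. A request of precision $u$ uses at most $Cu^{-2}\log\frac1\eta\,\log\frac n{\eta\delta}$ comparisons.*

The number of ratings does not grow with $n$. Up to logarithms, the cost in comparisons is what it would be with a known link.

### 3.3 L-statistics

Fix prompts $x_1,\dots,x_n$, and let $r_{\lambda,(1)}\le\dots\le r_{\lambda,(n)}$ be the ordered values of $r_\lambda(x_i)$. To compute a weighted average of these values, we do not need each one accurately. We run the surrogate rater at a precision $\eta$ coarser than $\varepsilon$, and remove its bias with about $\eta^2/\varepsilon^2$ randomly placed ratings. Balancing this number against $\eta^{-1/(2s)}$ gives our exponent.

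**Theorem 3.2.** *Fix $\lambda$ and weights $w_i\ge0$ with $\sum_iw_i\le1$, and let $A=\varepsilon^{-2}\log(1/\delta)$. The statistic $\sum_iw_ir_{\lambda,(i)}$ can be computed to within $\varepsilon$, with probability at least $1-\delta$, using*
$$m\le C A^{1/(4s+1)}\ell_s(1/A),\qquad T=\tilde O\big(\varepsilon^{-2/(4s+1)}+\sigma^2\varepsilon^{-2}\big),\qquad Q=\tilde O(nN\varepsilon^{-2}).$$
*The bounds on $m$ and $T$ do not depend on $n$, $N$ or the weights.*

### 3.4 Distortion risk control with few ratings

We choose $\hat\lambda$ by bisection over $\Lambda$, accepting a cutoff when its estimated risk is at most $\alpha-\varepsilon/2$.

**Theorem 3.3.** *Let $\psi$ be continuous.*

*(a) There is an $(\varepsilon,\delta)$-calibration with $Q$ finite and*
$$m=\tilde O\big(\varepsilon^{-2/(4s+1)}\big),\qquad T=\tilde O\big(\varepsilon^{-2/(4s+1)}+\sigma^2\varepsilon^{-2}\big). \tag{3}$$
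*These two bounds do not depend on $\psi$ or $N$.*

*(b) If $\psi$ is also convex and $V_\psi<\infty$, there is an $(\varepsilon,\delta)$-calibration that satisfies (3) and*
$$Q=\tilde O\big(NV_\psi\,\varepsilon^{-2}\big).$$
*Here the logarithmic factors may involve $V_\psi$. For $\mathrm{CVaR}_\beta$, the bound on $m$ does not depend on $\beta$.*

The term $\sigma^2\varepsilon^{-2}$ is the cost of rating a single response to accuracy $\varepsilon$. The cost of searching the tail, $NV_\psi\varepsilon^{-2}$, is paid entirely in comparisons. Each of these orders is necessary.

**Theorem 3.4.** *Let $\psi$ be continuous, $\alpha=1/2$ and $\delta\le1/16$. Let $L\ge L_0(s)$, a constant depending only on $s$. Every $(\varepsilon,\delta)$-calibration satisfies the following.*

*(a) If $\log(1/\delta)\le c\,\varepsilon^{-1/(2s)}$, then*
$$m\ge c\,\big(\varepsilon^{-2}\log(1/\delta)\big)^{1/(4s+1)}.$$
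*This holds even if $\sigma=0$ and all comparison probabilities are revealed exactly.*

*(b) $T\ge c\,\sigma^2\varepsilon^{-2}\log(1/\delta)$.*

*(c) If $\psi$ is convex, $V_\psi<\infty$ and $\varepsilon\le\varepsilon_0(\psi)$, then $m+Q\ge c\,NV_\psi\,\varepsilon^{-2}\log(1/\delta)$. For $\mathrm{CVaR}_\beta$ one may take $\varepsilon_0=1/32$.*

For $s=1$ and fixed $|\Lambda|$, part (a) matches the bound from Theorem 3.2 up to a constant, including the dependence on $\delta$. In the instances that prove it, the preferences follow a Bradley–Terry model exactly, but with scores that differ slightly from the disutilities. A perfect Bradley–Terry fit therefore does not remove the need for ratings.

### 3.5 Alternative (costlier) approaches

Three natural variants of our approach each lose a power of $\varepsilon$.

**Proposition 3.5.** *In the setting of Theorem 3.4, let $\delta=1/16$ and let $\varepsilon$ be small.*

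*(a) A calibration that sees only ratings and the true ranking of the responses needs $m\ge c\,\varepsilon^{-2/3}$.*

*(b) Suppose that a response can be compared only with the refusal and with responses to the same prompt. Then the optimal $m$ is $\varepsilon^{-2/(2s+1)}$, up to logarithms.*

*(c) To recover all the order statistics $r_{\lambda,(i)}$ of an arbitrary sample to within $\varepsilon$, the optimal $m$ is $\varepsilon^{-1/(2s)}$, up to logarithms.*

The table collects the orders of $m$ for $\mathrm{CVaR}_\beta$. Its first row is Theorem 3.4(c) with $Q=0$.

| Feedback besides ratings | Rated responses | $s=1$ | $s=2$ |
|---|---|---|---|
| None (lower bound) | $N(1-\beta)^{-1}\varepsilon^{-2}$ | same | same |
| Ranking (lower bound) | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ |
| Comparisons within prompts | $\varepsilon^{-2/(2s+1)}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/5}$ |
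| Comparisons across prompts | $\varepsilon^{-2/(4s+1)}$ | $\varepsilon^{-2/5}$ | $\varepsilon^{-2/9}$ |

**Discontinuous distortions.** The Dvoretzky–Kiefer–Wolfowitz (DKW) and Berk–Jones upper bounds used in [1, 3] apply to every $\psi$, including Value-at-Risk. Each is an L-statistic plus a known constant, and each is nondecreasing in $\lambda$. Theorem 3.2 and the same bisection thus return, with probability at least $1-\delta$, a cutoff between those that the fully rated method would choose at levels $\alpha-\varepsilon$ and $\alpha$. The rating budgets are again (3).

### 3.6 Deployment of the calibrated model

For a new prompt, generate the candidates in order and return the first with machine score below $\hat\lambda$. Refuse if none qualifies. The returned disutility is at most $r_{\hat\lambda}(x)$, so on the event in (2) its risk is at most $\alpha$. On the same event, the sampling cost and the refusal rate are no larger than those of the oracle cutoff for level $\alpha-\varepsilon$.

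## 4. Conclusion and discussion

Under an unknown link satisfying (A1) and (A2), preferences can replace almost all of the ratings in tail risk control, and we have identified the worst-case number that must remain. The results are theoretical, and we have not optimized constants. We end with three limits of the analysis.

**The link assumption.** Some connection between preferences and disutility is necessary. If comparisons could be fair coin flips, the proof of Theorem 3.4(c) would force $m$ itself to be of order $NV_\psi\varepsilon^{-2}$. Our guarantees require a link shared by all prompts and valid values of $(s,L)$. The choice $s=1$ assumes the least.

**Favorable instances.** The lower bound uses disutilities with gaps between them. The identification results in [12, 13] suggest that far fewer ratings suffice when disutilities fill an interval. We do not characterize the optimal number for each instance.

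**Existing preference data.** The comparisons for Theorem 3.2 can be collected in advance, by comparing every pair $\tilde O(\varepsilon^{-2})$ times. The optimal count in Theorem 3.3(b) uses adaptivity. The best rate for sparse, passively collected comparisons is open.

# Supplementary Materials

## A. Proofs

By Hoeffding's inequality, a comparison probability can be estimated to within $u$, with failure probability $\gamma$, from $O(u^{-2}\log(1/\gamma))$ comparisons. Likewise, $r(y)$ can be estimated to within $u$ from $1+O(\sigma^2u^{-2}\log(1/\gamma))$ ratings. Both statements hold conditionally on the past, so a union bound covers adaptively chosen estimates.

In the upper bounds, we verify the budgets on the event that all estimates and concentration bounds succeed. Stopping a procedure when it would exceed a budget makes the limits hard and changes nothing on that event.

### A.1 Proof of Theorem 3.1

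Set $k=\lceil s\rceil$, $\zeta=1/\lceil64kL^2/\eta\rceil$ and $h=\zeta^{1/s}$. The *grid* is $\zeta\mathbb Z\cap[0,1]$. The *cells* are the nonempty sets $[jh,(j+1)h)\cap[-1,1]$ with $j\in\mathbb Z$. There are at most $4/h$ of them.

Fix a point $d_I$ in each cell $I$, and for $d\in I$ put
$$v(d)=\big(1,\ d-d_I,\ \dots,\ (d-d_I)^{k-1}\big).$$
By (A2), there is $\theta_I\in[-L,L]^k$ such that
$$|\phi(d)-\langle\theta_I,v(d)\rangle|\le L\zeta\qquad(d\in I). \tag{4}$$

**Step 1: the state.** The procedure keeps a list of *anchors*. Each anchor $b$ has a recorded grid value $t_b$ with $|t_b-r(b)|\le\zeta$. At first the only anchor is the refusal, with value $0$.

Each cell $I$ holds a basis $v_1,\dots,v_k$ of $\mathbb R^k$, which is initially $\zeta$ times the standard basis. At any later time, each $v_j$ is of one of two kinds:

- It is an initial vector. We then put $p_j=0$.
- It equals $v(t_b-t_{b'})$ for stored anchors $b,b'$ with $t_b-t_{b'}\in I$. We then put $p_j=\phi(r(b)-r(b'))$, which can be estimated by comparisons.

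In both cases $|p_j-\langle\theta_I,v_j\rangle|\le3L\zeta$, by (A1), (4) and the bound on $\theta_I$.

Call $d\in I$ *covered* if $v(d)=\sum_ja_jv_j$ with $\max_j|a_j|\le2$. For a covered $d$,
$$\Big|\phi(d)-\sum_ja_jp_j\Big|\le(6k+1)L\zeta. \tag{5}$$
Call a grid point $t$ *testable* if $t-t_b$ is covered for some anchor $b$. The testable points can be listed without any human feedback.

**Step 2: testing a point.** Let $(y,u)$ be a request, and let $t$ be testable through the anchor $b$ with coefficients $a_j$. Put
$$D=\phi(r(y)-r(b))-\sum_ja_jp_j,\qquad \Delta=\phi(r(y)-t_b)-\phi(t-t_b).$$
By (5) and (A1), $|D-\Delta|\le(6k+2)L\zeta\le u/(8L)$. Estimate each of the at most $k+1$ probabilities in $D$ to within $u/\{8L(2k+1)\}$. The resulting estimate satisfies $|\hat D-\Delta|\le u/(4L)$. Now (A1) gives three implications:

- If $|\hat D|\le u/(2L)$, then $|r(y)-t|\le u$.
- If $\hat D>u/(2L)$, then $r(y)-t>u/(4L^2)>\zeta$.
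- If $\hat D<-u/(2L)$, then $t-r(y)>\zeta$.

**Step 3: answering a request.** Run a binary search over the testable points. In the first case above, stop and answer $t$. In the second, discard all points at or below $t$. In the third, discard all points at or above $t$. This takes $O(\log(1/\eta))$ tests, and it never discards a point within $\zeta$ of $r(y)$.

If no point remains, rate $y$ to within $\zeta/2$ and round to the nearest grid point $t_y$. Answer $t_y$ and make $y$ an anchor. Since $|t_y-r(y)|\le\zeta$, the point $t_y$ was not testable. Hence *none of the differences $t_y-t_b$, over the earlier anchors $b$, is covered*.

Then *update* every cell that contains one of these differences, as follows. Pick one such difference $d$ in the cell and write $v(d)=\sum_ja_jv_j$. Choose $j$ with $|a_j|>2$ and replace $v_j$ by $v(d)$.

**Step 4: counting anchors.** An update multiplies the absolute determinant of the cell's basis by $|a_j|>2$. The determinant starts at $\zeta^k$. It never exceeds $k^{k/2}$, by Hadamard's inequality, because all entries lie in $[-1,1]$. So each cell is updated at most $M=k\log_2(k/\zeta)$ times. If $s=1$, we may take $M=1$, since one update covers the whole cell.

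Let $b_0=y_\varnothing,b_1,\dots,b_m$ be the anchors in order. Adding $b_i$ updates the cell that contains $t_{b_i}-t_{b_0}=t_{b_i}$. Each cell therefore contains at most $M$ of the values $t_{b_1},\dots,t_{b_m}$, counted with multiplicity.

Adding $b_i$ produces $i$ differences $t_{b_i}-t_{b_j}$ with $j<i$. Those that fall in one cell come from values $t_{b_j}$ in an interval of length $h$. Such an interval meets at most two cells, so there are at most $2M+1\le3M$ of them. Thus at least $i/(3M)$ cells are updated. Summing over $i$ gives
$$\frac{m(m+1)}{6M}\le\frac{4M}{h},\qquad\text{so}\qquad m\le5Mh^{-1/2}\le C\eta^{-1/(2s)}\ell_s(\eta).$$

Finally, divide failure probability $\delta/2$ among the first $\lfloor 5Mh^{-1/2}\rfloor+1$ batches of ratings. Divide the other $\delta/2$ among the $O(n\log(1/\eta))$ probability estimates. This gives the stated budgets. ∎

### A.2 Proof of Theorem 3.2

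We first locate the order statistics without any ratings.

**Lemma A.1.** *Let $u\in(0,1]$. Using $\tilde O(nNu^{-2})$ comparisons with the refusal, one can find $y_1,\dots,y_n\in\bigcup_j\mathcal C_\lambda(x_j)\cup\{y_\varnothing\}$ such that, with probability at least $1-\delta$, $|r(y_i)-r_{\lambda,(i)}|\le u$ for all $i$.*

*Proof.* Estimate $\phi(r(y))$ to within $u/(2L)$ for every candidate. For the refusal the value is $1/2$. For each prompt $x_j$, keep the element $y$ of $\mathcal C_\lambda(x_j)\cup\{y_\varnothing\}$ with the largest estimate. That estimate is within $u/(2L)$ of both $\phi(r(y))$ and $\phi(r_\lambda(x_j))$.

Sort the kept responses by their estimates. Sorting does not increase the sup-norm distance between two vectors, so the $i$-th estimate is within $u/(2L)$ of $\phi(r_{\lambda,(i)})$. Hence $|\phi(r(y_i))-\phi(r_{\lambda,(i)})|\le u/L$, and (A1) finishes the proof. ∎

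To prove the theorem, we may normalize so that $\sum_iw_i=1$. Put $\eta=A^{-2s/(4s+1)}$, which is at most $1/2$. Apply Lemma A.1 with $u=\varepsilon/2$. Then use Theorem 3.1 to obtain numbers $\tilde r_i$ with $|\tilde r_i-r(y_i)|\le\eta$. Give each of these steps failure probability $\delta/3$, and condition on their outcome.

Draw indices $i_1,\dots,i_q$ independently from the distribution $w$, where $q=\lceil16\eta^2\varepsilon^{-2}\log(6/\delta)\rceil$. Let $\bar r_j$ be the average of $1+\lceil\sigma^2/\eta^2\rceil$ new ratings of $y_{i_j}$. Output
$$\sum_{i=1}^nw_i\tilde r_i+\frac1q\sum_{j=1}^q(\bar r_j-\tilde r_{i_j}).$$

Each term of the second sum has conditional mean $\sum_iw_i\{r(y_i)-\tilde r_i\}$. It is a variable in $[-\eta,\eta]$ plus conditionally $\eta$-sub-Gaussian noise, so its centered moment generating function is at most $e^{t^2\eta^2}$. The output therefore differs from $\sum_iw_ir(y_i)$ by more than $\varepsilon/2$ with probability at most $2\exp\{-q\varepsilon^2/(16\eta^2)\}\le\delta/3$. By Lemma A.1, $\sum_iw_ir(y_i)$ is within $\varepsilon/2$ of the target.

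Since $\eta^{-1/(2s)}=\eta^2A=A^{1/(4s+1)}$, the bound on $m$ follows. There are $\tilde O(\eta^2A)$ batches of $\tilde O(1+\sigma^2/\eta^2)$ ratings, which gives $T$. The number of comparisons is $\tilde O(nN\varepsilon^{-2}+n\eta^{-2})$, and $\eta^{-2}\le A$. ∎

### A.3 Proof of Theorem 3.3

**Reduction to estimation.** Suppose that for any given $\lambda$ we can estimate $R_\psi(\lambda)$ to within $\varepsilon/2$, with failure probability $\delta/\lceil\log_2|\Lambda|\rceil$. Run the bisection of Section 3.4, treating $\lambda_{\min}$ as accepted. It ends at an accepted $\hat\lambda$ whose successor, if there is one, was rejected. When all estimates succeed, $R_\psi(\hat\lambda)\le\alpha$ and the successor has risk above $\alpha-\varepsilon$. Monotonicity gives (2).

**Part (a).** Choose $\kappa>0$ such that $|\psi(p)-\psi(p')|\le\varepsilon/4$ whenever $|p-p'|\le\kappa$. The DKW inequality [19] states that the empirical distribution function of $n$ i.i.d. observations is uniformly within $\kappa$ of the true one, except with probability $2e^{-2n\kappa^2}$. On that event, (1) shows that the L-statistic with $w_i=\psi(i/n)-\psi((i-1)/n)$ is within $\varepsilon/4$ of $R_\psi(\lambda)$. Take $n$ large and apply Theorem 3.2 with accuracy $\varepsilon/4$.

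**Part (b).** We first handle one band of tail levels.

**Lemma A.2.** *Fix $\lambda$ and $\tau\in(0,1]$, and let $Z=r_\lambda(x)$. With probability at least $1-\delta$, one can estimate $\mathrm{CVaR}_{1-\tau'}(Z)$ to within $\varepsilon$ for all $\tau'\in[\tau/2,\tau]$, using the budgets (3) and $Q=\tilde O(N/(\tau\varepsilon^2))$. The bound on $m$ does not depend on $\tau$ or $N$.*

*Proof.* We obtain error $85L^2\varepsilon$. Rescaling $\varepsilon$ then gives the lemma.

*Step 1: a pivot.* We find a response $z$ whose disutility $a=r(z)$ satisfies
$$\mathbb P(Z>a+\varepsilon)\le4\tau,\qquad F_\lambda^{-1}(p)\ge a-\varepsilon\quad\text{for }p>1-\tau. \tag{6}$$
If $\tau\ge1/4$, take the refusal. Otherwise draw $n_0=\lceil C\tau^{-1}\log(1/\delta)\rceil$ prompts, and represent their losses as $F_\lambda^{-1}(U_i)$ with $U_i$ uniform. By the Chernoff bound, the $\lceil2\tau n_0\rceil$-th largest $U_i$ lies in $[1-4\tau,1-\tau]$, except with probability $\delta/4$. Lemma A.1 finds a response within $\varepsilon$ of the corresponding order statistic, and (6) follows. Rate $z$ to obtain $\hat a$ with $|\hat a-a|\le\varepsilon$, and condition on this step.

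Put $W=(Z-a-\varepsilon)_+$ and $H(t)=\mathbb E(W-t)_+$. By (6), $\mathbb P(W>0)\le4\tau$. Also, above level $1-\tau$ the quantiles of $a+W$ and $Z$ differ by at most $\varepsilon$. The Rockafellar–Uryasev formula [20] gives
$$\mathrm{CVaR}_{1-\tau'}(W)=\min_{0\le t\le1}\{t+H(t)/\tau'\}.$$
Rounding $t$ up to $G=\{0,\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$ increases the objective by at most $\varepsilon$. So for $\tau'\le\tau$,
$$\Big|\hat a+\min_{t\in G}\{t+H(t)/\tau'\}-\mathrm{CVaR}_{1-\tau'}(Z)\Big|\le3\varepsilon. \tag{7}$$

*Step 2: measuring $W$ on one prompt.* Start one surrogate rater, with $\eta=\varepsilon^{4s/(4s+1)}$, and share it among all measurements. Given a prompt and a precision $u\in[\varepsilon,1]$, Lemma A.1 with $n=1$ gives $y$ with $Z-u\le r(y)\le Z$. Compare $y$ with $z$ to estimate $\phi(r(y)-a)$ to within $Lu$.

If the estimate is at most $1/2+2Lu$, report $0$. In this case $r(y)-a\le3L^2u$, so $W\le4L^2u$.

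Otherwise $r(y)-a>u\ge\varepsilon$, so $W>0$. Obtain $\tilde r$ within $u$ of $r(y)$, from the surrogate rater if $u\ge\eta$ and from direct ratings if $u<\eta$. Report $(\tilde r-\hat a-\varepsilon)_+$, which is within $3u$ of $W$.

In both cases the error is at most $4L^2u$ and the cost is $\tilde O(Nu^{-2})$ comparisons. *If $W=0$, the report is exactly $0$ and no rating is used.*

*Step 3: nested samples.* Let $J=\lfloor\log_2(1/\varepsilon)\rfloor$, $u_j=2^{-j}$, $B=\log\frac1{\varepsilon\delta}$ and
$$n_j=\big\lceil CJ^2B\,u_j^2/(\tau\varepsilon^2)\big\rceil.$$
Let $S_0$ be the population of prompts, on which we set $W_0=0$. For $j=1,\dots,J$ in turn, form $S_j$ from $n_j$ independent draws from $S_{j-1}$, with replacement. Each entry inherits its report $W_{j-1}$ and receives a new report $W_j$ at precision $u_j$. Write $\mathbb E_j$ for the average over $S_j$, and define
$$\hat H(t)=\sum_{j=1}^J\mathbb E_j\big[(W_j-t)_+-(W_{j-1}-t)_+\big].$$
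With $D_j(t)=(W-t)_+-(W_j-t)_+$, we have $H(t)=\mathbb E_0D_0(t)$ for $t\ge0$. Rearranging the sum gives
$$\hat H(t)-H(t)=\sum_{j=1}^J(\mathbb E_j-\mathbb E_{j-1})D_{j-1}(t)-\mathbb E_JD_J(t). \tag{8}$$

Let $f_j=\mathbb E_j\mathbf 1\{W>0\}$, so that $f_0\le4\tau$. Condition on everything before $S_j$ is drawn, and suppose that all measurements so far succeeded and that $f_{j-1}\le5\tau$. Then $D_{j-1}(t)$ is a fixed function on $S_{j-1}$. It is bounded by $8L^2u_j$ and vanishes where $W=0$, so its second moment is at most $5\tau(8L^2u_j)^2$. Since $u_j\ge\varepsilon$, Bernstein's inequality shows that for $C$ large,
$$f_j\le f_{j-1}+\tau/J,\qquad \max_{t\in G}\big|(\mathbb E_j-\mathbb E_{j-1})D_{j-1}(t)\big|\le\tau\varepsilon/J,$$
except with probability $\delta/(4J)$. By induction, $f_j\le5\tau$ for all $j$. We give the remaining failure probability, $\delta/2$, to the ratings and comparisons.

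As $u_J<2\varepsilon$, the last term of (8) is at most $40L^2\tau\varepsilon$ in absolute value. So $|\hat H-H|\le41L^2\tau\varepsilon$ on $G$. Substituting $\hat H$ for $H$ in (7) gives error at most $85L^2\varepsilon$ for every $\tau'\in[\tau/2,\tau]$.

*Step 4: budgets.* The pivot and each of the $J$ levels use $\tilde O(N/(\tau\varepsilon^2))$ comparisons. The surrogate rater rates $\tilde O(\eta^{-1/(2s)})$ responses. Level $j$ uses direct ratings only if $u_j<\eta$, and then on at most $5\tau n_j=\tilde O(u_j^2/\varepsilon^2)$ entries. Since
$$\eta^{-1/(2s)}=\eta^2/\varepsilon^2=\varepsilon^{-2/(4s+1)},$$
the bound on $m$ follows, and it involves neither $\tau$ nor $N$. An anchor, a directly rated entry of level $j$ and the pivot take $\tilde O(1+\sigma^2/\eta^2)$, $\tilde O(1+\sigma^2/u_j^2)$ and $\tilde O(1+\sigma^2/\varepsilon^2)$ ratings, respectively. This gives the bound on $T$. ∎

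The lemma proves part (b) for CVaR. For a general convex $\psi$, the function $g$ is concave and continuous, with $g(0)=0$ and $g(1)=1$. Hence
$$g(u)=\int_{(0,1]}\min(u/\tau,1)\,\mu(d\tau),$$
where the probability measure $\mu$ equals $-\tau\,dg'(\tau)$ on $(0,1)$ and has mass $g'(1-)$ at $1$. By (1), this is the mixture representation $R_\psi(\lambda)=\int\mathrm{CVaR}_{1-\tau}(Z)\,\mu(d\tau)$ of [21]. It also shows that $\mu((0,u])\le g(u)\le\sqrt{V_\psi u}$.

Let $I=\lceil\log_2(V_\psi/\varepsilon^2)\rceil$, and put $\mu_i=\mu((2^{-i-1},2^{-i}])$ for $0\le i<I$. Ignore $(0,2^{-I}]$, which has mass at most $\varepsilon$, and ignore each band with $\mu_i\le\varepsilon/I$. On each other band, apply Lemma A.2 with $\tau=2^{-i}$, failure probability $\delta/I$ and accuracy $\varepsilon_i=\varepsilon/(4I\mu_i)$.

The total error is at most $2\varepsilon$. Since $\varepsilon_i\ge\varepsilon/(4I)$, the rating budgets grow only by powers of $I$. Since $\mu_i^2\le V_\psi2^{-i}$, each band uses $\tilde O(N2^i\mu_i^2/\varepsilon^2)=\tilde O(NV_\psi/\varepsilon^2)$ comparisons. Rescaling $\varepsilon$ and applying the reduction completes the proof. ∎

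### A.4 Proof of Theorem 3.4

In all our instances every machine score equals $\lambda_{\min}$, so every other cutoff accepts all candidates. Let $R$ be the risk of accepting them. With probability at least $1-\delta$, a calibration must accept if $R\le1/2-\varepsilon$ and must refuse if $R>1/2$.

Suppose that one prior on instances gives the first case probability at least $1-\delta$, and another does the same for the second case. Let $P_-$ and $P_+$ be the resulting laws of the procedure's transcript. The Bretagnolle–Huber inequality [22] states that $P_-(E)+P_+(E^c)\ge\frac12\exp\{-\mathrm{KL}(P_-\|P_+)\}$ for every event $E$. When $E$ is the event of refusing, the left side is at most $4\delta$. Hence
$$\mathrm{KL}(P_-\|P_+)\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta. \tag{9}$$

**Part (a).** *Step 1: a Sidon set.* Let $K$ be an odd prime. Following [18], put $\nu_i=2Ki+(i^2\bmod K)$ for $1\le i\le K$. If $\nu_i+\nu_j=\nu_{i'}+\nu_{j'}$, then $i+j=i'+j'$ and $i^2+j^2\equiv i'^2+j'^2\pmod K$. These force $\{i,j\}=\{i',j'\}$. So the differences $\nu_i-\nu_j$ with $i\ne j$ are distinct.

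Let $\bar\nu$ be the mean of the $\nu_i$, and set
$$h=\frac1{20K^2},\qquad a_i=\tfrac12+h(\nu_i-\bar\nu),\qquad a_0=0.$$
The index $0$ stands for the refusal. For $i,j\ge1$ we have $a_i\in(0.4,0.6)$ and $|a_i-a_j|<0.1$. Hence the numbers $a_i-a_j$, over all $i\neq j$ in $\{0,\dots,K\}$, are at distance at least $h$ from one another.

*Step 2: perturbations that comparisons cannot detect.* Let $\rho=c_1h^s$, where $c_1\le1/8$ is a small constant depending on $s$. For $\omega\in\{\pm1\}^K$, with $\omega_0=0$, give the response $y_i$ disutility $r_i=a_i+\rho\omega_i$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. With $\phi_{\rm BT}(d)=1/(1+e^{-d})$, define
$$e_\omega(d)=\rho\sum_{i\ne j}(\omega_i-\omega_j)\,\chi\Big(\frac{d-a_i+a_j}{h}\Big),\qquad \phi_\omega(d)=\phi_{\rm BT}\big(d-e_\omega(d)\big). \tag{10}$$
The summands have disjoint supports, and $2\rho\le h/4$. Therefore $e_\omega(r_i-r_j)=\rho(\omega_i-\omega_j)$, and
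$$\phi_\omega(r_i-r_j)=\phi_{\rm BT}(a_i-a_j)\qquad\text{for all }i,j\text{ and all }\omega.$$
The comparison probabilities thus carry no information about $\omega$.

We check that $\phi_\omega$ is an admissible link. It is symmetric because $e_\omega$ is odd. With $k=\lceil s\rceil$, we have $|e_\omega^{(j)}|\le C_sc_1h^{s-j}$ for $0\le j\le k$. For small $c_1$ this gives $|e_\omega'|\le1/2$, which implies (A1). The Taylor polynomial of $e_\omega$ of degree $k-1$ has bounded coefficients, and its remainder at distance $x$ is at most
$$C_s\min\{x^{k-1}h^{s-k+1},\ x^kh^{s-k}\}\le C_sx^s.$$
Substituting this polynomial in (10) and expanding the smooth function $\phi_{\rm BT}$ gives (A2). The required $L$ depends only on $s$.

*Step 3: the risk.* By continuity, there are $0=p_0<\dots<p_K=1$ with $\psi(p_i)=i/K$. Let prompt $i$ have probability $p_i-p_{i-1}$ and the single candidate $y_i$. The $r_i$ increase with $i$, so
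$$R=\frac1K\sum_{i=1}^Kr_i=\frac12+\rho\,\bar\omega,$$
where $\bar\omega$ is the mean of $\omega_1,\dots,\omega_K$.

*Step 4: two priors.* Let $\gamma=2\varepsilon/\rho$. Then $K\gamma^2$ is a constant multiple of $\varepsilon^2K^{4s+1}$. Take the least odd prime $K$ with $K\gamma^2\ge8\log(1/\delta)$. The hypothesis of (a) makes $\varepsilon$ small, so $K>3$, and Bertrand's postulate gives $K\gamma^2\le C\log(1/\delta)$. Thus
$$K\asymp\big(\varepsilon^{-2}\log(1/\delta)\big)^{1/(4s+1)},\qquad \gamma^2\asymp\big(\varepsilon^2\log^{4s}(1/\delta)\big)^{1/(4s+1)}.$$
The same hypothesis ensures that $\gamma\le1/2$.

Under the two priors, let the $\omega_i$ be i.i.d. with mean $-\gamma$ and $+\gamma$, respectively. By Hoeffding's inequality, $R\le1/2-\varepsilon$ under the first and $R\ge1/2+\varepsilon$ under the second, each except with probability $e^{-K\gamma^2/8}\le\delta$.

Only the first rating of each response contributes to the divergence. It contributes $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. The chain rule and (9) give $3m\gamma^2\ge\frac14\log(1/\delta)$, and so $m\ge cK$.

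**Part (b).** Use a single response, with disutility $r_\pm=1/2\pm\varepsilon$ and link $d\mapsto\phi_{\rm BT}(d/(2r_\pm))$. Its comparison with the refusal has the same law in both instances. With $N(0,\sigma^2)$ rating noise, the divergence is at most $2T\varepsilon^2/\sigma^2$. Apply (9).

**Part (c).** Choose $u_0\le1/2$ with $g(u_0)^2/u_0\ge V_\psi/4$. This is possible because, by concavity, halving $u$ reduces $g(u)^2/u$ by a factor of at most $2$. Let $\varepsilon_0=g(u_0)/16$. For CVaR, take $u_0=(1-\beta)/2$, which gives $\varepsilon_0=1/32$.

On $[0,u_0]$, the function $g$ rises through at least $g(u_0)/(16\varepsilon)$ consecutive steps of height $8\varepsilon$. One of these steps, from $u$ to $u'$, satisfies
$$g(u')-g(u)=8\varepsilon,\qquad \sqrt{u'}-\sqrt u\le\frac{16\varepsilon\sqrt{u_0}}{g(u_0)}\le\frac{32\varepsilon}{\sqrt{V_\psi}}.$$
Put $p=1-(1-u)^{1/N}$, $p'=1-(1-u')^{1/N}$ and $a=1/2-\{g(u)+g(u')\}/4$.

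Take the logistic link and a large finite set of equally likely prompts, each with $N$ candidates of its own. Give each candidate, independently, disutility $a+1/2$ with probability $p$ under the first prior and $p'$ under the second. Otherwise give it disutility $a$. As the number of prompts grows, $R$ converges in probability to $1/2-2\varepsilon$ and $1/2+2\varepsilon$, respectively. So (9) applies once there are enough prompts.

The procedure requests feedback on at most $m+2Q$ responses. Revealing their disutilities can only increase the divergence. Since $u'/N\le p'\le1/2$ and $p'-p\le2(u'-u)/N$, each revealed response contributes at most
$$\frac{(p'-p)^2}{p'(1-p')}\le\frac{8(u'-u)^2}{Nu'}\le\frac{32(\sqrt{u'}-\sqrt u)^2}{N}\le\frac{C\varepsilon^2}{NV_\psi}.$$
The claim follows from (9). ∎

### A.5 Proof of Proposition 3.5

**Part (a).** In the proof of Theorem 3.4(a), take $\nu_i=i$, $h=1/(10K)$ and $\rho=h/8$, with any admissible link. The ranking does not depend on $\omega$. Steps 3 and 4 apply with $K\gamma^2\asymp\varepsilon^2K^3$, and give $m\ge c\,\varepsilon^{-2/3}$.

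**Part (b).** For the lower bound, take $\nu_i=i$, $h=1/(10K)$ and $\rho=c_1h^s$. Each prompt has one candidate, so the only comparisons available are with the refusal. Keep only the terms of (10) with $i=0$ or $j=0$. They have disjoint supports, so Step 2 applies to these comparisons. Steps 3 and 4, with $K\gamma^2\asymp\varepsilon^2K^{2s+1}$, give $m\ge c\,\varepsilon^{-2/(2s+1)}$.

For the upper bound, restrict the surrogate rater. Call $t$ testable only if $t$ itself is covered. When $y$ is rated, update only the cell of $t_y$, storing the pair $(y,y_\varnothing)$. All comparisons are then with the refusal. Each rated response causes one update, so at most $4M/h=\tilde O(\eta^{-1/s})$ responses are rated, with $M$ and $h$ as in Section A.1. Now repeat the proofs of Theorems 3.2 and 3.3(a) with $\eta=A^{-s/(2s+1)}$, for which $\eta^{-1/s}=\eta^2A=A^{1/(2s+1)}$.

**Part (c).** For the upper bound, apply Lemma A.1 and Theorem 3.1 with $u=\eta=\varepsilon/2$.

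For the lower bound, use the Sidon instances, with a sample that contains each prompt once. Let $K$ be the largest odd prime for which $\rho>\varepsilon$, so that $K\asymp\varepsilon^{-1/(2s)}$. Recovering every order statistic to within $\varepsilon$ determines $\omega$. If $\omega$ is uniform and $m<K$, some coordinate is never observed, and the procedure fails with probability at least $1/2$. Hence $m\ge K$. ∎
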